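# The Query Cost of Multi-Fidelity Search for Nash Equilibria in Concave Black-Box Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** A controller seeking a stable configuration of competing applications can evaluate their utilities through simulators of different price and accuracy. Existing guarantees do not quantify what these simulators save, and they deteriorate exponentially with the number of players. We address both issues for games in which each utility is concave in the player's own action. Index by $a$ the discrepancies between consecutive fidelities of each player. Let discrepancy $a$ have price $\lambda_a$ and kernel norm at most $B_a\ge\epsilon$, and let the noise level be $\sigma\ge\epsilon$. For a fixed number of fidelities and a fixed dimension of the individual actions, our policy MF-Refute finds an $\epsilon$-approximate pure Nash equilibrium at cost
$$\tilde O\Big(\frac{\sigma^2}{\epsilon^4}\sum_{a,a'}\min\{\lambda_aB_{a'}^2,\ \lambda_{a'}B_a^2\}\Big).$$
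It works with any bounded continuous kernels and does not know the norms. For the radial basis function kernel, we prove a lower bound that matches up to logarithmic factors, for all prices and all norms exceeding $\epsilon$ by a sublogarithmic factor. The lower bound uses a worst-case known prior mean, auxiliary players with known utilities, and black-box players that have planar actions or form scalar pairs. It also yields a dichotomy for Lipschitz concave games with $N$ scalar players at inverse-polynomial accuracy: one unknown utility needs polynomially many noisy queries, while two can need $2^{\Omega(N)}$.

## I. Introduction

### A. Context and Motivation

When applications from different vendors share a network, the operator needs a joint configuration that none of them wishes to leave. Zhang, Simeone and Poor [1] formulated this task as a search for a pure Nash equilibrium (PNE) with black-box utilities. A distinctive feature of their model is that the fidelity of an evaluation is chosen, and paid for, separately for each player.

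Their experiments indicate that cheap simulators help, but their regret bound does not improve as the simulators become more accurate. The bound also scales with the maximal information gain. For the radial basis function (RBF) kernel and $T$ queries, the standard estimate of this quantity is $O(\log^{d+1}T)$, where $d$ is the dimension of the *joint* action [4]. Scalability and mixed equilibria are left open in [1].

This paper asks how much an equilibrium must cost, given the price and the accuracy of every player's simulators.

### B. Related Work

*Bayesian optimization for games*: The analyses in [1]–[3] use confidence bounds over the joint action space and depend on its information gain. They do not require concavity. Proposition 1 shows that an exponential cost is unavoidable for pure equilibria at that level of generality.

*Multi-fidelity optimization*: The policy of [1] builds on [5]. Cost lower bounds are available for single-objective problems [6], [7]. Our decomposition of a utility into differences between consecutive fidelities is that of multilevel Monte Carlo [8].

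*Learning equilibria from counterexamples*: The idea of solving a hypothesized game and learning from the failure of its equilibrium appears in [9], [10]. Foster et al. [11] give a general theory that covers structured continuous games and can avoid exponential dependence on the number of players. These works do not treat priced fidelities. We combine their principle with the perceptron argument [12] and with a finite test for concave functions, related in spirit to [13]. We order the tests by an online form of Smith's scheduling rule [14], in the manner of weighted list update [15].

*Query lower bounds*: Hiding a path in a fixed-point problem originates in [16] and was applied to many-player games in [17]. Random walks with a clock are used for local search in [18], and gadgets that read an oracle appear in [19]. Reference [20] studies fixed points whose description is divided between two parties, and gives an efficient protocol for one unbalanced version of Sperner's problem. Our construction confines the unknown part of the game to two action coordinates if desired, and it tracks kernel norms, noise and prices tightly.

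### C. Main Contributions

- We introduce MF-Refute for concave games. Its cost is polynomial in the number of players and in the norms of the simulator discrepancies, with no information gain term (Theorem 1). It also finds mixed equilibria of arbitrary finite games (Corollary 1).
- We prove a matching lower bound, up to logarithmic factors, under the restrictions stated in the abstract (Theorem 2). For sufficiently many scalar players with common prices and norm bounds, the worst-case cost is $\tilde\Theta(N^2\sigma^2\epsilon^{-4}\sum_m\lambda^{(m)}B_m^2)$, where $m$ ranges over the fidelities (Corollary 2).
- For Lipschitz concave games with scalar actions and no norm bound, we show that exponential hardness begins at exactly two black-box players (Theorem 3).

### D. Organization

Sec. II states the problem and Sec. III describes the policy. Sec. IV presents the guarantees, Sec. V gives examples, and Sec. VI concludes. The longer proofs are in the Appendix.

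## II. Problem Statement

### A. Setting

Player $n\in\{1,\dots,N\}$ chooses $\mathbf x_n$ in a compact convex set $\mathcal X_n\subset\mathbb R^{d_n}$ and has a continuous utility $u_n$ on $\mathcal X=\prod_n\mathcal X_n$. Its *dissatisfaction* is
$$f_n(\mathbf x)=\max_{\mathbf x_n'\in\mathcal X_n}u_n(\mathbf x_n',\mathbf x_{-n})-u_n(\mathbf x).$$
A profile $\mathbf x$ is an $\epsilon$-PNE if $f_n(\mathbf x)\le\epsilon$ for all $n$.

Each utility has approximations $u_n^{(0)},\dots,u_n^{(M)}=u_n$. Level $0$ is a known continuous *prior mean*, such as an analytical model. It is zero in [1]. A pair $a=(n,m)$ with $m\ge1$ has the *discrepancy*
$$q_a=u_n^{(m)}-u_n^{(m-1)}.$$
The pairs with unknown discrepancy are called *sources* and form a known set $\mathcal A$. All other discrepancies are zero. A player is *black-box* if it has a source, and *known* otherwise. We write $\bar d$ for the largest action dimension of a black-box player.

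### B. Optimization

A query $(n,m,\mathbf x)$ returns $u_n^{(m)}(\mathbf x)$ plus independent $\mathcal N(0,\sigma^2)$ noise, with $\sigma>0$. It costs $\lambda_{(n,m)}>0$, which is nondecreasing in $m$. A policy queries adaptively, possibly at random, and must return an $\epsilon$-PNE within a budget $\Lambda$. As in [1], computation is not charged.

Unlike [1], we allow prices to vary across players, and we allow one player to be queried alone. If every round must query all players, our lower bounds remain valid. Theorem 1 then holds after adding the other players' lowest prices to each $\lambda_a$.

Our bounds are expressed through the function
$$\Phi(\mathbf b)=\sum_{a,a'\in\mathcal A}\min\{\lambda_ab_{a'},\ \lambda_{a'}b_a\},\qquad\mathbf b\in\mathbb R_+^{\mathcal A}.\tag{1}$$

## III. Multi-Fidelity Search by Refutation

### A. Overview of MF-Refute

The policy maintains an estimate $\hat q_a$ and a counter $\nu_a$ for each source. The surrogate utility of player $n$ is
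$$\hat u_n=u_n^{(0)}+\sum_{m:(n,m)\in\mathcal A}\hat q_{(n,m)}.$$
Each episode proposes a profile and then tests the estimates on which the proposal rests. The episode ends as soon as one estimate is refuted. The working precision is $\eta=\epsilon/(300\bar dM)$.

### B. Proposal Phase

The surrogates need not be concave, so the policy selects a profile $\mathbf x$ satisfying
$$\mathbf x_n\in\operatorname{conv}\Big(\arg\max_{\mathbf x_n'\in\mathcal X_n}\hat u_n(\mathbf x_n',\mathbf x_{-n})\Big)\quad\text{for all }n.\tag{2}$$
For continuous surrogates, the right-hand side has a closed graph and nonempty convex values. A solution therefore exists by Kakutani's theorem. The following lemma reduces its verification to finitely many points.

**Lemma 1 (Test Sets).** *Let $X\subset\mathbb R^d$ be compact and convex, let $\hat g$ be continuous on $X$, let $x\in\operatorname{conv}(\arg\max\hat g)$, and let $\alpha>0$. There is a set $Z\subset X$ of at most $s(d)=(d+3)(38d^{3/2})^d$ points such that every concave $g$ with $|g-\hat g|\le\alpha$ on $Z$ satisfies $\sup_Xg-g(x)\le100d\alpha$.*

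*Proof.* See Appendix A. ∎

Let $Z_n$ be the set given by the lemma for $\hat g=\hat u_n(\cdot,\mathbf x_{-n})$, $x=\mathbf x_n$ and $\alpha=3M\eta$.

### C. Test Phase

To *measure* source $(n,m)$ at a profile, the policy averages independent differences of observations at levels $m$ and $m-1$. Level $0$ is evaluated exactly. The $j$-th measurement of the run averages
$$S_j=\lceil4\sigma^2\eta^{-2}\ln(4j^2/\delta)\rceil$$
differences, where $\delta\in(0,1)$ is the permitted failure probability. Sources are ranked by their past refutations per unit cost.

**Algorithm 1: MF-Refute**

1. Set $\hat q_a=0$ and $\nu_a=1$ for all $a\in\mathcal A$.
2. Choose $\mathbf x$ satisfying (2), and form $Z_n$ for every black-box player.
3. Visit the sources $a=(n,m)$ in decreasing order of $\nu_a/\lambda_a$. For each $\mathbf z\in Z_n\times\{\mathbf x_{-n}\}$, obtain a measurement $\tilde q$ of $q_a(\mathbf z)$. If $|\tilde q-\hat q_a(\mathbf z)|>2\eta$, call $a$ *refuted*, update
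$$\hat q_a\leftarrow\hat q_a+\eta\operatorname{sign}(\tilde q-\hat q_a(\mathbf z))\,\kappa_a(\cdot,\mathbf z),\qquad\nu_a\leftarrow\nu_a+1,$$
and go to Step 2. Here $\kappa_a$ is the kernel of source $a$.
4. If no source was refuted, return $\mathbf x$.

## IV. Theoretical Analysis

### A. Technical Assumptions

**Assumption 1 (Concavity).** Each true utility $u_n(\cdot,\mathbf x_{-n})$ is concave.

**Assumption 2 (Function space).** Each $q_a$ belongs to the reproducing kernel Hilbert space (RKHS) of a known continuous kernel $\kappa_a$ with $\kappa_a(\mathbf x,\mathbf x)\le1$. We denote its norm by $\|q_a\|$.

The lower fidelities need not be concave. No monotonicity or potential structure is assumed.

### B. Cost Analysis

**Theorem 1 (Cost of MF-Refute).** *Let Assumptions 1 and 2 hold. Set $D_a=1+\|q_a\|^2/\eta^2$, $s=s(\bar d)$ and $J=\lceil s|\mathcal A|\sum_aD_a\rceil$. With probability at least $1-\delta$, MF-Refute returns an $\epsilon$-PNE at cost at most*
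$$2s\,S_J\,\Phi(\mathbf D).\tag{3}$$

*Proof.* See Appendix B. ∎

Suppose that $M$ and $\bar d$ are fixed, $\sigma\ge\epsilon$, and $B_a\ge\max\{\|q_a\|,\epsilon\}$. Then (3) is $\tilde O(\sigma^2\epsilon^{-4}\Phi(\mathbf B^2))$, where $\mathbf B^2=(B_a^2)_a$. Assumption 2 is needed only to bound the number of episodes. If a discrepancy lies outside its RKHS, the probability of returning a wrong answer is still at most $\delta$.

**Corollary 1 (Mixed Equilibria).** *Consider any finite game with at most $A$ actions per player, all $u_n^{(m)}\in[0,1]$, and Assumption 2. With probability at least $1-\delta$, a mixed $\epsilon$-Nash equilibrium can be found at cost (3), with $s=A$, $\eta=\epsilon/(6M)$, and $\sigma^2$ replaced by $\sigma^2+1/2$.*

*Proof.* Run the policy on the mixed extension, with kernels $\mathbb E\,\kappa_a(\mathbf x,\mathbf x')$, where $\mathbf x$ and $\mathbf x'$ are drawn independently from the two mixed profiles. The norms do not increase, since $\mathbb E\,q_a(\mathbf x)=\langle q_a,\mathbb E\,\kappa_a(\cdot,\mathbf x)\rangle$. Each difference is observed at a freshly sampled pure profile, so its error is sub-Gaussian with variance proxy $2\sigma^2+1$. Utilities and surrogates are linear in a player's own strategy. Hence the pure actions form a test set, and agreement within $\alpha$ on them gives dissatisfaction at most $2\alpha$. The proof of Theorem 1 now applies. ∎

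### C. Lower Bounds

The main result is that the function $\Phi$ also bounds the cost of every policy from below.

**Theorem 2 (Matching Lower Bound).** *There are absolute constants $c,C>0$ with the following property. Fix $h,\epsilon,\sigma>0$ and $k\ge1$ black-box players with two-dimensional actions, together with their sources, prices and bounds $B_a$. Let $r\ge C$ be an integer such that*
$$\sum_aB_a^2\le2^{(r-1)/2}\epsilon^2\qquad\text{and}\qquad\min_aB_a^2\ge C\epsilon^2\ln r.\tag{4}$$
*Let all kernels be $\exp(-h\|\mathbf x-\mathbf x'\|^2)$. One can add $2k+4r$ known scalar players and choose box action sets and prior means so that the following holds. Any policy that returns an $\epsilon$-PNE with probability at least $3/4$, on every game satisfying Assumption 1 and $\|q_a\|\le B_a$, needs*
$$\Lambda\ge\frac{c}{M\ln r}\cdot\frac{\sigma^2}{\epsilon^4}\,\Phi(\mathbf B^2).\tag{5}$$
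*The conclusion also holds if each black-box player is replaced by two scalar players with the same prices and bounds.*

*Proof.* See Appendix C. ∎

The first condition in (4) permits $r=O(\log(\sum_aB_a^2/\epsilon^2))$. For fixed $M$ and $\sigma\ge\epsilon$, the bounds (3) and (5) then differ by one logarithm and one iterated logarithm of $\sum_aB_a^2/\epsilon^2$. The lower bound applies to policies that know the $B_a$, whereas MF-Refute does not use them.

**Corollary 2 (Common Prices).** *Let $N$ scalar players share prices $\lambda^{(m)}$ and RBF norm bounds $B_m$, with $M$ fixed and $\sigma\ge\epsilon$. For a large absolute constant $C'$, suppose that $N\ge C'\ln(2+\sum_mB_m^2/\epsilon^2)$ and that $B_m^2\ge C'\epsilon^2\ln N$ for all $m$. In the worst case over action intervals and prior means, the budget needed to find an $\epsilon$-PNE of a concave game with probability $3/4$ is*
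$$\tilde\Theta\Big(\frac{N^2\sigma^2}{\epsilon^4}\sum_{m=1}^M\lambda^{(m)}B_m^2\Big).$$

*Proof.* Keeping the terms of (1) with equal fidelities gives $\Phi(\mathbf B^2)\ge N^2\sum_m\lambda^{(m)}B_m^2$. Bounding each minimum by the geometric mean shows that $\Phi(\mathbf B^2)$ is at most $M$ times this quantity. Apply Theorem 1, and the scalar version of Theorem 2 with $k=r=\lfloor N/8\rfloor$. The auxiliary players have zero discrepancies, and any remaining players are given a single action. ∎

The construction also locates the onset of hardness when no norm bound is available.

**Theorem 3 (One Black Box Versus Two).** *Consider games on $[-1,1]^N$ that satisfy Assumption 1 and whose utilities are $1$-Lipschitz in the maximum norm. Let $M=\sigma=1$, and require success probability $3/4$.*

1. *With one black-box player and $\epsilon\le1/2$, an $\epsilon$-PNE can be found with $O(N\epsilon^{-2}\log^3(N/\epsilon))$ queries.*
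2. *With two black-box players, $2^{\Omega(N)}$ queries are necessary for some $\epsilon=N^{-O(1)}$.*

*Proof.* See Appendix D. ∎

Finally, the convex structure in Theorem 1 cannot be replaced by a promise that a PNE exists.

**Proposition 1 (Pure Equilibria of Finite Games).** *For $N\ge4$, there is a family of games on $\{\pm1\}^N$, each having an exact PNE and a single source of RBF norm at most $3\epsilon$, for which finding an $\epsilon$-PNE with probability $3/4$ takes $\Omega(1.9^N\sigma^2/\epsilon^2)$ queries.*

*Proof.* Take $h=1$ and $\mathbf x^*=(1,-1,\mathbf s)$, with $\mathbf s$ uniform on $\{\pm1\}^{N-2}$. Set
$$u_1=\epsilon x_1x_2+q,\qquad u_2=-\epsilon x_1x_2,\qquad q(\mathbf x)=\frac{2\epsilon\exp(-\|\mathbf x-\mathbf x^*\|^2)}{1-\exp(-4)},$$
and let all other utilities vanish. Only $q$ is unknown.

The profile $\mathbf x^*$ is an exact PNE. If $x_1=x_2$, player 2 can gain $2\epsilon$. At every remaining profile other than $\mathbf x^*$, player 1 can gain at least $2\epsilon(1-\exp(-4))>\epsilon$. The policy must therefore identify $\mathbf s$.

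With $q$ replaced by zero, it does so with probability $2^{2-N}\le1/4$. The Kullback–Leibler divergence from that experiment to the true one is at most $\frac{9\epsilon^2}{2\sigma^2}\big(\frac{1+\exp(-8)}2\big)^{N-2}$ per query. Pinsker's inequality gives the claim. ∎

## V. Examples

*Autoregressive simulators*: Consider the two-level model of [1], centered at the prior mean:
$$u_n^{(1)}-u_n^{(0)}=\rho\,(u_n-u_n^{(0)})+\sqrt{1-\rho^2}\,g_n.$$
Let $u_n-u_n^{(0)}$ and $g_n$ have norm at most $B$ in a common RKHS, and let $\lambda^{(2)}=1$. We may take $B_1^2=2B^2$ and $B_2^2=4(1-\rho)B^2$. In the regime of Corollary 2, the cost is
$$\tilde O\big((\lambda^{(1)}+1-\rho)\,N^2\sigma^2B^2/\epsilon^4\big).$$
By Corollary 2 with $M=1$, any policy that ignores the simulator needs $\tilde\Omega(N^2\sigma^2B^2/\epsilon^4)$ in the worst case. The simulator thus scales the cost by its relative price plus $1-\rho$, up to logarithms.

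*One expensive application*: Let $M=1$ and let all bounds equal $B$. Suppose that one player has price $\lambda\ge1$ and the others have price $1$. Then $\Phi(\mathbf B^2)=B^2(\lambda+N^2-1)$, so the large price is not multiplied by the number of players.

*Power control*: The ergodic rate with a linear power penalty, used in [1], is concave in a link's own power. It therefore satisfies Assumption 1 at every interference level.

## VI. Conclusion

In the regime of Theorem 2, with a fixed number of fidelities and $\sigma\ge\epsilon$, the worst-case cost of an equilibrium is $\sigma^2\epsilon^{-4}\Phi(\mathbf B^2)$ up to logarithms. Ranking sources by refutations per unit cost attains this value without knowledge of their accuracy.

The dependence on $M$ and $\bar d$ is not optimized here, and neither are the absolute constants. The lower bound relies on a nonzero prior mean, so particular prior means may permit cheaper search. Solving (2) can be computationally hard, and our results concern only the cost of queries.

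## Appendix

### A. Proof of Lemma 1

Working in the affine hull, assume that $X$ has full dimension $d\ge1$. Let $\bar g(z)$ be the largest $t$ such that $(z,t)$ lies in the convex hull of the graph of $\hat g$. This hull is compact, so $\bar g$ is bounded, concave and upper semicontinuous. It is maximized at $x$, and we normalize $\bar g(x)=0$.

The set $K=\{\bar g\ge-\alpha\}$ is compact and convex. It contains $x+t(X-x)$ for small $t>0$. By John's ellipsoid theorem, we may choose affine coordinates with $\mathbb B_1\subset K\subset\mathbb B_d$, where $\mathbb B_t$ is the centered Euclidean ball of radius $t$. If $z\in X$ and $\|z\|>7d$, then $(z+3x)/4\notin K$. Concavity then gives $\bar g(z)<-4\alpha$.

Let $Z_0$ consist of $x$ and the points of the lattice $(2\sqrt d)^{-1}\mathbb Z^d$ in $X\cap\mathbb B_{9d}$. Then $|Z_0|\le(38d^{3/2})^d$. By Carathéodory's theorem, each $(z,\bar g(z))$ with $z\in Z_0$ is a convex combination of at most $d+2$ points $(z_i,\hat g(z_i))$. Form $Z$ by adding these $z_i$ to $Z_0$.

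Let $g$ be concave and within $\alpha$ of $\hat g$ on $Z$. For $z\in Z_0$, we have $g(z)\le\hat g(z)+\alpha\le\bar g(z)+\alpha$. Concavity applied to the $z_i$ gives $g(z)\ge\bar g(z)-\alpha$. Lattice cells have diameter $1/2$, so every point of $\mathbb B_{1/2}$ is a convex combination of lattice points in $\mathbb B_1$. Thus $g\ge-2\alpha$ on $\mathbb B_{1/2}$.

Now take any $y\in X$.

- If $\|y\|\le16d$, the origin is the average of $y$ and $-y/(32d)\in\mathbb B_{1/2}$ with weights in the ratio $1:32d$. Since $g(0)\le\alpha$, we get $g(y)\le(96d+1)\alpha$.
- If $\|y\|>16d$, put $t=8d/\|y\|<1/2$. The ball $ty+(1-t)\mathbb B_{1/2}\subset X$ has radius greater than $1/4$. It therefore contains a lattice point $z$, and $7d<\|z\|\le9d$. Hence $-3\alpha>g(z)\ge tg(y)-2\alpha$, so $g(y)<0$.

Together with $g(x)\ge-\alpha$, this proves the lemma. ∎

### B. Proof of Theorem 1

A difference of observations has variance at most $2\sigma^2$. Measurement $j$ therefore has error above $\eta$ with conditional probability at most $\delta/(2j^2)$. We work on the event, of probability at least $1-\delta$, that all errors are at most $\eta$.

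*Correctness.* If no source is refuted, then $|q_a-\hat q_a|\le3\eta$ at all test points of $a$. Thus $|u_n-\hat u_n|\le3M\eta$ on $Z_n\times\{\mathbf x_{-n}\}$, and Lemma 1 gives $f_n(\mathbf x)\le\epsilon$. For a known player, (2) and concavity give $f_n(\mathbf x)=0$.

*Number of refutations.* At a refutation with sign $\varsigma$, we have $\varsigma(q_a-\hat q_a)(\mathbf z)>\eta$. The reproducing property gives
$$\|q_a-\hat q_a-\varsigma\eta\kappa_a(\cdot,\mathbf z)\|^2\le\|q_a-\hat q_a\|^2-2\eta^2+\eta^2.$$
Hence $\nu_a\le D_a$ throughout. There are at most $\sum_aD_a$ episodes and at most $J$ measurements.

*Cost.* Visiting source $a'$ costs at most $2sS_J\lambda_{a'}$. Suppose that $a'$ is visited in the episode that ends with the $i$-th refutation of another source $a$. The ordering implies $i/\lambda_a\le\nu_{a'}/\lambda_{a'}\le D_{a'}/\lambda_{a'}$. There are consequently at most $\min\{D_a,\lambda_aD_{a'}/\lambda_{a'}\}$ such episodes. The episodes that refute $a'$ itself, together with the final one, number at most $D_{a'}$. Multiplying these counts by $2sS_J\lambda_{a'}$ and summing gives (3). ∎

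### C. Proof of Theorem 2

We distribute the steps of a hidden random walk among the sources. The known players force every $\epsilon$-PNE to display the endpoint of the walk. We then charge the policy for each step.

All implicit constants are absolute, and $r$ is sufficiently large. Distances are in the maximum norm, while $\|\cdot\|$ on vectors is Euclidean. The map $\operatorname{clip}$ projects each coordinate onto $[-1,1]$. Set
$$H=2\ln r,\qquad\theta=r^{-2},\qquad\mu=10^8\epsilon,\qquad b_0=48\mu^2H.$$
By (4), we may assume that $B_a^2\ge b_0$ for every source.

#### 1) Assigning steps to sources

Partition the sources into classes $\mathcal A_j=\{a:2^j\le B_a^2/\lambda_a<2^{j+1}\}$. Put $U_j=\sum_{a\in\mathcal A_j}\lambda_a$ and $W_j=\sum_{a\in\mathcal A_j}B_a^2$. By Cauchy–Schwarz,
$$\Phi(\mathbf B^2)\le2\sum_{j'\le j}U_jW_{j'}\le2\sum_{j'\le j}2^{(j'+1-j)/2}\sqrt{U_jW_jU_{j'}W_{j'}}\le10\sum_jU_jW_j.$$

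Give source $a$ a total of $\lfloor B_a^2/b_0\rfloor$ tokens. Class $j$ then has $R_j\ge W_j/(2b_0)$ tokens. Process the nonempty classes in increasing order of $U_j$. From each, draw $\lceil R_j/2\rceil$ tokens uniformly without replacement.

The owners of the drawn tokens form a sequence $a_1,\dots,a_L$ of *holders*. Its length is deterministic, and $L\le2^{(r-1)/2}$. Let $U(\ell)$ be the value $U_j$ of the class used at step $\ell$. This sequence is deterministic and nondecreasing. At least half of a class's tokens remain before each draw, so
$$\Pr(a_\ell=a\mid a_1,\dots,a_{\ell-1})\le\frac{8\lambda_a}{U(\ell)},\qquad\sum_{\ell=1}^LU(\ell)\ge\frac{\Phi(\mathbf B^2)}{40b_0}.\tag{6}$$

#### 2) A clock with exponentially many positions

Define the reflected Gray path $\Gamma_i\subset[-1,1]^i$ from $\mathbf s_i$ to $\mathbf t_i$ as follows. Start with $\Gamma_1=[-1,1]$, $\mathbf s_1=-1$ and $\mathbf t_1=1$, and set
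$$\Gamma_i=(\Gamma_{i-1}\times\{\pm1\})\cup(\{\mathbf t_{i-1}\}\times[-1,1]),\qquad\mathbf s_i=(\mathbf s_{i-1},-1),\qquad\mathbf t_i=(\mathbf s_{i-1},1).$$
The path $\Gamma_r$ visits each vertex of the cube once, in an order $\mathbf c_0,\dots,\mathbf c_{2^r-1}$. Write $I_\ell=[\mathbf c_{\ell-1},\mathbf c_\ell]$. Nonconsecutive segments are disjoint faces, so they are at distance $2$.

For $\beta\in[-1,1]$ and $\tau\in[-1,1]^r$, define $T(\beta,\tau)\in\mathbb R^r$ by
$$\beta_r=\beta,\qquad\beta_{i-1}=-\tau_i\beta_i+1-|\tau_i|,\qquad T_i=\beta_i+\tau_i\Delta_i,$$
where $\Delta_1=0$ and $\Delta_i=\|\tau_{<i}-\mathbf t_{i-1}\|_\infty$. All $\beta_i$ lie in $[-1,1]$, and $T$ is $O(r)$-Lipschitz.

Call a point $\xi$ of a cube *balanced* for a vector $F$ if $F_i>\theta$ implies $\xi_i=1$ and $F_i<-\theta$ implies $\xi_i=-1$.

**Lemma 2 (Clock).** *Let $\tau$ be balanced for $T(\beta,\tau)$. If $\beta>\theta$, then $\tau=\mathbf t_r$. If $\beta<-\theta$, then $\tau=\mathbf s_r$. In all cases, $\tau$ is within $2\theta$ of $\Gamma_r$.*

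*Proof.* We prove the statement for $(\beta_i,\tau_{\le i})$ by induction. The case $i=1$ is immediate.

Suppose that $\varsigma\beta_i>\theta$ for a sign $\varsigma$. If $\tau_i\ne\varsigma$, balance gives $\varsigma T_i\le\theta$, so $\varsigma\tau_i\Delta_i<0$. Then $\beta_{i-1}=|\tau_i||\beta_i|+1-|\tau_i|>\theta$. Induction gives $\Delta_i=0$, a contradiction. Hence $\tau_i=\varsigma$ and $\beta_{i-1}<-\theta$, so $\tau_{\le i}=(\mathbf s_{i-1},\varsigma)$, as required.

The distance claim is immediate if $\Delta_i=0$, and follows by induction if $|\tau_i|=1$. Otherwise $\beta_{i-1}\le\theta$ and $|T_i|\le\theta$. The identity
$$\beta_{i-1}=-\tau_iT_i+\tau_i^2\Delta_i+1-|\tau_i|$$
gives $1-|\tau_i|\le2\theta$, and induction applies again. ∎

#### 3) The hidden walk

Let $i(\ell)\in\{1,\dots,r\}$ be congruent to $\ell$ modulo $r$. An *edge* in layer $\ell\le L$ is a triple $e=(\ell,\gamma,\gamma')$, where $\gamma,\gamma'\in\{\pm1\}^r$ agree outside coordinate $i(\ell)$. Its *cell* is the two-dimensional face
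$$C_e=I_\ell\times\{y\in[-1,1]^r:y_i=\gamma_i\text{ for }i\ne i(\ell)\}.$$
Four edges share each cell. Give them distinct labels $\operatorname{lab}(e)\in\{1,2,3,4\}$.

Start from $\gamma_0=\mathbf 1$. Obtain $\gamma_\ell$ from $\gamma_{\ell-1}$ by resampling coordinate $i(\ell)$ uniformly, independently of the holders. The *true edges* are $e_\ell=(\ell,\gamma_{\ell-1},\gamma_\ell)$.

For $w=(\tau,y)\in[-1,1]^{2r}$, define $g_e(w)$ as a product over coordinates. A free coordinate of $C_e$ contributes $\exp(-w_i^2)$. A coordinate fixed at $\varsigma$ contributes $\exp(-H(w_i-\varsigma)^2)$. Let $G_\ell(\tau)\ge g_e(w)$ be the product of the factors for the fixed coordinates of $I_\ell$.

**Lemma 3 (Bumps).**

1. *$\sum_\ell G_\ell(\tau)\le3$ for all $\tau$.*
2. *If $e$ is in layer $\ell$ and $w$ is within $1/r$ of $C_e$, then $g_e(w)\ge1/10$. Moreover, the values $g_{e_{\ell'}}(w)$ with $\ell'\equiv\ell\pmod 2$ and $C_{e_{\ell'}}\ne C_e$ sum to $O(1/r)$.*
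3. *For any set $E$ of layers, $\sum_{\ell\in E}\operatorname{lab}(e_\ell)g_{e_\ell}$ has squared norm at most $96H|E|$ for the kernel $\exp(-H\|w-w'\|^2)$.*

*Proof.* Let $\mathbf c$ be the sign vector of $\tau$, with ties broken arbitrarily. Then $G_\ell(\tau)\le r^{-2j}$, where $j$ is the Hamming distance from $\mathbf c$ to the nearer endpoint of $I_\ell$. Each vertex belongs to at most two segments, so the sum is at most $2(1+r^{-2})^r\le3$. The segments that do not contain $\mathbf c$ contribute $O(1/r)$.

In part 2, $g_e(w)\ge\exp(-2-2H/r)\ge1/10$. The vertex $\mathbf c$ lies on $I_\ell$ and on no other segment of the same parity. A different cell in layer $\ell$ has an opposite fixed coordinate, so its bump is at most $r^{-2}$. This proves part 2.

Inner products of bumps factor over coordinates. In one dimension, the Fourier formula for the RKHS norm gives $\exp(-t^2)$ the squared norm $H/\sqrt{2H-1}\le\sqrt H$. By the reproducing property, every other inner product of two factors lies in $[0,1]$, and it equals $r^{-8}$ for opposite fixed values. Hence
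$$0\le\langle g_{e_\ell},g_{e_{\ell'}}\rangle\le Hr^{-8j},$$
where $j$ is the least Hamming distance between endpoints of $I_\ell$ and $I_{\ell'}$. Each row of the Gram matrix sums to at most $4H(1+r^{-8})^r\le6H$. Since labels are at most $4$, part 3 follows. ∎

#### 4) The game

All action coordinates range over $[-1,1]$. Black-box player $n$ controls $(p_{n,0},p_{n,1})$. The known scalar players are $2k$ *readers* $z_{n,\iota}$ with $\iota\in\{0,1\}$, $2r$ *drivers* $v_i$, and $2r$ *displays* $w_i$.

We use the product Gaussian kernel with parameter $1$ on $p$, parameter $H$ on $w$, and parameter $h'=1/(2r(k+r))$ on $(v,z)$. Stretching a coordinate with parameter $h_i$ by $\sqrt{h_i/h}$ turns this into the kernel of the theorem on a box.

For $a=(n,m)$, set
$$q_a=\mu\exp(-\|p\|^2-h'\|(v,z)\|^2)\sum_{\ell:a_\ell=a}\operatorname{lab}(e_\ell)\,p_{n,\ell\bmod2}\,g_{e_\ell}(w).\tag{7}$$
For parameter $1$, the functions $\exp(-t^2)$ and $\sqrt2\,t\exp(-t^2)$ are orthonormal. Restriction to a box does not increase norms. Lemma 3 therefore gives $\|q_a\|^2\le b_0|\{\ell:a_\ell=a\}|\le B_a^2$ for every outcome.

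Choose the prior mean $u_n^{(0)}=-\mu\sum_\iota(200z_{n,\iota}p_{n,\iota}+30p_{n,\iota}^2)$. Then
$$u_n=\mu\sum_{\iota=0}^1\Big[p_{n,\iota}\exp(-\|p\|^2)Q_{n,\iota}-200z_{n,\iota}p_{n,\iota}-30p_{n,\iota}^2\Big].\tag{8}$$
Here $Q_{n,\iota}$ is $\exp(-h'\|(v,z)\|^2)$ times the sum of $\operatorname{lab}(e_\ell)g_{e_\ell}(w)$ over the layers of parity $\iota$ held by player $n$. These quantities are nonnegative, and $Q_{n,0}+Q_{n,1}\le12$.

With $t=\|p\|$, the gradient of $p_{n,\iota}\exp(-\|p\|^2)$ has norm at most $(1+2t^2)\exp(-t^2)\le2$. Its Hessian has norm at most $(6t+4t^3)\exp(-t^2)\le5$. The Hessian of $u_n$ in its own action thus lies between $-120\mu I$ and $0$, which proves concavity.

In the scalar version, the two summands of (8) belong to separate players, and (7) is split accordingly. All estimates in this proof remain valid.

We next define a field $F(w,z)$ that does not depend on the walk or the holders. Let $\zeta_\iota=200\max_nz_{n,\iota}$. For $w=(\tau,y)$ and every edge $e=(\ell,\gamma,\gamma')$, put
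$$\begin{aligned}
\pi_e&=\tfrac12(\gamma+\gamma')+\tfrac12(\gamma'-\gamma)\operatorname{clip}\langle\mathbf c_\ell-\mathbf c_{\ell-1},\tau\rangle,\\
\chi_e&=\big(1-r\max\{\operatorname{dist}(\tau,I_\ell),\|y-\pi_e\|_\infty\}\big)_+,\\
\alpha_e&=\min\Big\{1,\Big(2-4\Big|\frac{\zeta_{\ell\bmod2}}{\max\{g_e(w),1/10\}}-\operatorname{lab}(e)\Big|\Big)_+\Big\}.
\end{aligned}$$
The target $\pi_e$ equals $\gamma$ when $\tau$ is within $1/2$ of $\mathbf c_{\ell-1}$, and equals $\gamma'$ when $\tau$ is within $1/2$ of $\mathbf c_\ell$. The weight $\chi_e$ detects proximity to the edge. The gate $\alpha_e$ checks whether the readers report its label.

With $\chi_0=(1-r\|\tau-\mathbf c_0\|_\infty)_+$, define
$$\beta=-1+2\max_e\alpha_e\chi_e,\qquad F=\Big(T(\beta,\tau),\ \ \chi_0(\gamma_0-y)+\sum_e\alpha_e\chi_e(\pi_e-y)\Big).$$
If $\chi_e>0$, then $w$ is within $1/r$ of $C_e$. At most eight edges have this property at any point, so $F$ is bounded and $r^{O(1)}$-Lipschitz. Sums of true bumps are also $r^{O(1)}$-Lipschitz, by Lemma 3 and $|\partial_ig_e|\le4Hg_e$.

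Let $P=\epsilon(rk)^{C_1}$ for a large absolute constant $C_1$. The utilities of the readers, drivers and displays are, respectively,
$$Pz_{n,\iota}p_{n,\iota},\qquad Pv_iF_i(w,z),\qquad-P|w_i-\operatorname{clip}(2v_i)|.$$
Each is concave in its owner's action. All utilities of the game are $\epsilon(rk)^{O(1)}$-Lipschitz.

#### 5) Every approximate equilibrium reveals the endpoint

**Lemma 4.** *At every $\epsilon$-PNE, the last $r$ coordinates of $w$ have sign vector $\gamma_L$.*

*Proof. Readers.* If $z_{n,\iota}\ge1/2$, then $\partial u_n/\partial p_{n,\iota}\le\mu(24-100+60)=-16\mu$ for all $p$. Approximate optimality forces $p_{n,\iota}\le-1/2$. The reader could then gain at least $3P/4>\epsilon$, which is impossible. By symmetry, $|z_{n,\iota}|<1/2$. The reader's approximate optimality now gives $|p_{n,\iota}|\le2\epsilon/P$, so $\|p\|=O(1/r)$.

Moving $p_{n,\iota}$ by $\pm10^{-4}$ gains at most $\epsilon=10^{-8}\mu$. The Hessian bound therefore gives $|\partial u_n/\partial p_{n,\iota}|\le0.0061\mu$. By (8),
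$$|200z_{n,\iota}-Q_{n,\iota}|\le0.0061+O(1/r).\tag{9}$$

*Drivers and displays.* Let $\xi=\operatorname{clip}(2v)$, so that $\|w-\xi\|_\infty\le\epsilon/P$. If $\xi_i<1$, then $v_i<1/2$, and hence $F_i(w,z)\le2\epsilon/P$. The symmetric statement holds if $\xi_i>-1$. For large $C_1$, the Lipschitz bound shows that $\xi$ is balanced for $F(\xi,z)$. From now on, write $\xi=(\tau,y)$ and evaluate the field and its ingredients at $(\xi,z)$.

*Only true edges act.* Suppose that $\chi_e>0$ for an edge in layer $\ell$. Replacing $w$ by $\xi$ and dropping the factor $\exp(-h'\|(v,z)\|^2)$ changes each $Q_{n,\iota}$ by $O(1/r)$. By (9) and Lemma 3, the ratio $\zeta_{\ell\bmod2}/g_e(\xi)$ is within $1/4$ of $\operatorname{lab}(e_\ell)$ if $C_e=C_{e_\ell}$, and within $1/4$ of zero otherwise. Thus $\alpha_e=1$ if $e=e_\ell$, and $\alpha_e=0$ otherwise.

*The targets agree.* If $\tau$ is within $1/r$ of two segments, they are consecutive and $\tau$ is within $1/r$ of their common vertex. The corresponding true edges then have the same target. Similarly, $\chi_0>0$ excludes all layers but the first and implies $\pi_{e_1}=\gamma_0$. The second block of $F$ therefore equals $K(\pi-y)$, where $\pi\in[-1,1]^r$ is the common target and $K=\chi_0+\sum_\ell\chi_{e_\ell}$. Balance gives $K\|\pi-y\|_\infty\le\theta$.

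*Position of the clock.* We now apply Lemma 2. If $\beta>\theta$, then $\tau=\mathbf c_{2^r-1}$. This vertex is at distance $2$ from $I_1,\dots,I_L$, so $\beta=-1$, a contradiction. If $\beta<-\theta$, then $\tau=\mathbf c_0$, $K\ge1$ and $\pi=\gamma_0$. This gives $\chi_{e_1}\ge1-r\theta$ and $\beta>0$, again a contradiction.

Hence $|\beta|\le\theta$. Some true edge $e_{\ell'}$ has $\chi_{e_{\ell'}}\ge1/3$, so $\|y-\pi\|_\infty\le3\theta$. Also, $\tau$ is within $2\theta$ of some $I_\ell$, and necessarily $|\ell-\ell'|\le1$. If $\ell\le L$, agreement of the targets gives $\pi_{e_\ell}=\pi$. Then $\chi_{e_\ell}\ge1-3r\theta$, which contradicts $|\beta|\le\theta$.

Thus $\ell=L+1$ and $\ell'=L$. The point $\tau$ is within $1/r$ of $\mathbf c_L$, so $\pi=\gamma_L$. The last $r$ displays are within $3\theta+\epsilon/P<1$ of this vector. ∎

#### 6) The cost of finding the endpoint

By Lemma 4, a successful policy identifies $\gamma_L$. Fix its internal randomness so that it does so with probability at least $3/4$ over $\omega=(\gamma_\ell,a_\ell)_{\ell\le L}$ and the noise. Denote this experiment by $\mathbb P$. For $0\le\ell<L$, let $\mathbb P_\ell$ be the experiment in which the layers beyond $\ell$ are deleted from (7).

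For a query $o$ with price $\lambda(o)$ and display coordinates $w=(\tau,y)$, define
$$\phi_\ell(o)=\lambda(o)\sum_{\ell'>\ell}(2/3)^{\min\{\ell'-\ell,\,r\}-1}G_{\ell'}(\tau).$$
Since $L(2/3)^{r-1}\le1$, Lemma 3 gives
$$\sum_{\ell=0}^{L-1}\phi_\ell(o)\le12\lambda(o).\tag{10}$$

Say that a query to player $n$ at level $m$ *sees* layer $\ell'$ if $a_{\ell'}=(n,m')$ for some $m'\le m$. Let $\Xi(o)$ be the difference between the means of its response under $\mathbb P$ and $\mathbb P_\ell$, given $\omega$. Labels are at most $4$ and the true bumps sum to at most $3$, so
$$\Xi(o)^2\le48\mu^2\sum_{\ell'>\ell}\mathbf 1\{o\text{ sees }\ell'\}\,g_{e_{\ell'}}(w).$$

Condition on $\omega_{\le\ell}$. By (6) and the monotonicity of the prices and of $U$, a fixed query sees $\ell'$ with probability at most $8M\lambda(o)/U(\ell+1)$. Independently, $\min\{\ell'-\ell,r\}-1$ of the fixed coordinates of $C_{e_{\ell'}}$ are fresh uniform signs. Each contributes a factor with mean at most $(1+r^{-2})/2\le2/3$. Therefore
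$$\mathbb E[\Xi(o)^2\mid\omega_{\le\ell}]\le\frac{384M\mu^2}{U(\ell+1)}\,\phi_\ell(o).\tag{11}$$

Let $V_\ell$ be the sum of $\phi_\ell$ over the policy's queries. Abort the policy just before the running sum would exceed
$$\Theta_\ell=\frac{\sigma^2U(\ell+1)}{6144M\mu^2}.$$
Under $\mathbb P_\ell$, the transcript is conditionally independent of the rest of $\omega$ given $\omega_{\le\ell}$. We may thus apply (11) to the adaptive queries. For the joint law of $\omega$ and the stopped transcript, the chain rule gives
$$\mathrm{KL}(\mathbb P_\ell\,\|\,\mathbb P)=\frac1{2\sigma^2}\,\mathbb E_\ell\sum_t\Xi(o_t)^2\le\frac1{32}.$$
By Pinsker's inequality, the total variation distance is at most $1/8$.

Under $\mathbb P_\ell$, the last resampled sign is independent of the transcript, so the endpoint is identified with probability at most $1/2$. Under $\mathbb P$, the policy therefore identifies it without being aborted with probability at most $5/8$. It follows that $\mathbb P(V_\ell>\Theta_\ell)\ge1/8$. Finally, (10) and (6) give
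$$12\Lambda\ge\sum_{\ell=0}^{L-1}\mathbb E\,V_\ell\ge\frac18\sum_{\ell=0}^{L-1}\Theta_\ell=\Omega\Big(\frac{\sigma^2\Phi(\mathbf B^2)}{M\mu^2b_0}\Big).$$
Since $\mu^2b_0=O(\epsilon^4\ln r)$, this is (5). In the scalar version, duplicating the sources multiplies $\Phi$ by four, which affects only $c$. ∎

### D. Proof of Theorem 3

*Part 2.* Use the scalar version of Appendix C in its unstretched coordinates. Take $k=M=1$, $r=\lfloor(N-4)/4\rfloor$ and $B^2=2^{(r-1)/2}\epsilon^2$. Any remaining players have zero utility and affect no one. The utilities are $\epsilon r^{O(1)}$-Lipschitz, so a suitable $\epsilon=N^{-O(1)}$ makes them $1$-Lipschitz. The bound (5) is then $2^{\Omega(N)}$.

*Part 1.* We use Mas-Colell's extension of Browder's theorem [21]. Let $Y$ be a nonempty compact convex subset of a Euclidean space, and let $\Psi:[-1,1]\times Y\rightrightarrows Y$ have a closed graph and nonempty convex values. Then $\{(t,y):y\in\Psi(t,y)\}$ contains a connected set that meets both $t=-1$ and $t=1$.

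Let player 1 be the black box, and apply this result to the best responses of the other players. We obtain a chain of profiles from $x_1=-1$ to $x_1=1$, with steps of length at most $\epsilon/16$, at which all known players have zero dissatisfaction. A shortest such chain has at most two points in any cube of side $\epsilon/16$. It therefore has at most $2\lceil32/\epsilon\rceil^N$ points. No queries are needed to construct it.

To examine a profile $\mathbf x$, estimate $u_1$ within $\epsilon/16$ at $\mathbf x$ and at the deviations
$$x_1+2^{-j}(\pm1-x_1),\qquad0\le j\le\lceil\log_2(2/\epsilon)\rceil.$$
If $f_1(\mathbf x)>\epsilon$, a best response lies at some distance $t>\epsilon$. One tested deviation lies on the same side at a distance in $[t/2,t]$, and by concavity it gains more than $\epsilon/2$. We may therefore accept $\mathbf x$ if no estimated gain exceeds $3\epsilon/8$. Otherwise we have found a deviation with true gain above $\epsilon/4$, and we label $\mathbf x$ *left* or *right* according to its direction.

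Adjacent profiles cannot have opposite labels. Suppose that $\mathbf x$ is labeled right and its neighbor $\mathbf x'$ is labeled left through a deviation $z'$. By the Lipschitz condition, the action $\min\{z',x_1\}$ gains more than $\epsilon/4-\epsilon/8>0$ at $\mathbf x$. There would be improvements on both sides of $x_1$, contrary to concavity.

Unless it is accepted, the first profile is labeled right, and likewise the last is labeled left. Bisection along the chain therefore reaches an accepted profile after $O(N\log(1/\epsilon))$ examinations. Each uses $O(\log(1/\epsilon))$ estimates. With $O(\epsilon^{-2}\log(N/\epsilon))$ queries per estimate, all estimates are accurate with probability at least $3/4$. ∎

## References

[1] Y. Zhang, O. Simeone, and H. V. Poor, "Multi-fidelity Bayesian optimization for Nash equilibria with black-box utilities," arXiv:2505.11265, 2025.

[2] S. S. Tay, Q. P. Nguyen, C. S. Foo, and B. K. H. Low, "No-regret sample-efficient Bayesian optimization for finding Nash equilibria with unknown utilities," in *AISTATS*, 2023.

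[3] M. Han, F. Zhang, and Y. Chen, "No-regret learning of Nash equilibrium for black-box games via Gaussian processes," in *UAI*, 2024.

[4] N. Srinivas, A. Krause, S. Kakade, and M. Seeger, "Information-theoretic regret bounds for Gaussian process optimization in the bandit setting," *IEEE Trans. Inf. Theory*, 2012.

[5] J. Song, Y. Chen, and Y. Yue, "A general framework for multi-fidelity Bayesian optimization with Gaussian processes," in *AISTATS*, 2019.

[6] R. Poiani, R. Degenne, E. Kaufmann, A. M. Metelli, and M. Restelli, "Optimal multi-fidelity best-arm identification," arXiv:2406.03033, 2024.

[7] C. Fiegel, V. Gabillon, and M. Valko, "Adaptive multi-fidelity optimization with fast learning rates," arXiv:2604.16239.

[8] M. B. Giles, "Multilevel Monte Carlo path simulation," *Operations Research*, 2008.

[9] X. Bei, N. Chen, and S. Zhang, "On the complexity of trial and error," in *STOC*, 2013.

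[10] P. W. Goldberg and A. Roth, "Bounds for the query complexity of approximate equilibria," *ACM Trans. Economics and Computation*, 2016.

[11] D. J. Foster, D. P. Foster, N. Golowich, and A. Rakhlin, "On the complexity of multi-agent decision making: From learning in games to partial monitoring," in *COLT*, 2023.

[12] A. Novikoff, "On convergence proofs on perceptrons," in *Symp. Mathematical Theory of Automata*, 1962.

[13] S. Bubeck and R. Eldan, "Multi-scale exploration of convex functions and bandit convex optimization," in *COLT*, 2016.

[14] W. E. Smith, "Various optimizers for single-stage production," *Naval Research Logistics Quarterly*, 1956.

[15] F. d'Amore, A. Marchetti-Spaccamela, and U. Nanni, "The weighted list update problem and the lazy adversary," *Theoretical Computer Science*, 1993.

[16] M. D. Hirsch, C. H. Papadimitriou, and S. A. Vavasis, "Exponential lower bounds for finding Brouwer fixed points," *J. Complexity*, 1989.

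[17] Y. Babichenko, "Query complexity of approximate Nash equilibria," *J. ACM*, 2016.

[18] S. Zhang, "New upper and lower bounds for randomized and quantum local search," in *STOC*, 2006.

[19] M. Bernasconi, M. Castiglioni, A. Celli, and A. Hollender, "Min-max optimization requires exponentially many queries," arXiv:2605.13806, 2026.

[20] A. Ganor, Karthik C. S., and D. Pálvölgyi, "On communication complexity of fixed point computation," arXiv:1909.10958, 2019.

[21] A. Mas-Colell, "A note on a theorem of F. Browder," *Mathematical Programming*, 1974.
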